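\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Optimal tie-breaking in ratio-form and difference-form contests: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Goyal (2023) study two-player contests in which a tie is most likely at equal efforts. For ratio-form contests with linear costs and difference-form contests with quadratic costs, they show under regularity and concavity assumptions that effort is maximized by giving every tie to the player with the lower value, and that the tie-breaking rule is irrelevant when the values are equal. We give one short argument that covers both families and both conclusions. It adds four no-deviation inequalities, and it neither solves for the equilibrium nor differentiates it. Concavity is needed only to ensure that a pure-strategy equilibrium exists and to compute it.
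\end{abstract}

\section{Introduction}

A contest that can end in a draw, but must produce a winner, needs a rule for awarding drawn contests. If the rule is announced in advance, it affects how hard the players compete. Goel and Goyal \cite{gg} ask which rule elicits the most effort from two players who may value the prize differently. They consider ratio-form contests with linear costs and difference-form contests with quadratic costs, with smooth concave payoffs and with ties more likely when efforts are closer. Their main result is that both efforts fall, at least weakly, as ties are awarded more often to the stronger player, and that the rule has no effect when the values are equal.

Their proof, which is the only one we know of, takes the two families in turn. For each, it checks second-order conditions, solves for the equilibrium, and signs the derivative of the solution with respect to the rule. In the ratio form the solution is explicit and the last step is immediate. In the difference form the solution is implicit, so one must differentiate its defining equation, control the resulting coefficient by a curvature bound, and treat equal values separately.

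We compare two equilibria directly. Take an equilibrium under each of two rules, and let each player consider deviating to the effort she chooses in the other equilibrium. When the four resulting inequalities are added, the costs and the probabilities of an outright win cancel. What remains is the probability of a tie at two profiles. One of them pairs the largest of the four efforts with the smallest, so it is the one less likely to end in a tie. This observation gives uniqueness, monotonicity and the irrelevance of the rule for equal values, in both families at once. No second derivative appears. The comparison therefore holds without the concavity assumptions, between any two rules that admit a pure-strategy equilibrium. To recover the theorems of \cite{gg} in full, we also prove existence under those assumptions. That step is their argument, shortened by symmetry.

The ingredients are familiar from the literature on contests. That efforts are proportional to values is shown by Baik \cite{baik} for the ratio form and is used for both forms in \cite{gg}. Turning ratios into differences by taking logarithms is standard, and Bastani, Giebe and G\"urtler \cite{bgg} give a general framework that contains both kinds of contest. The leading ratio-form examples with draws are due to Jia \cite{jia} and to Vesperoni and Yildizparlak \cite{vy}.

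The proof also draws on the theory of zero-sum games. A two-player contest in which the prize is always awarded is strategically zero-sum in the sense of Moulin and Vial \cite{mv}, and adding four no-deviation inequalities is the classical proof that the equilibria of such a game are interchangeable. Ewerhart \cite{ewerhart} and Sandomirskiy and Wincelberg \cite{sw} use this structure to obtain uniqueness results for a fixed contest. We apply the addition to two different contests, in the spirit of the revealed-preference comparative statics of Topkis \cite{topkis}. Our contribution is to notice that, for tie-breaking rules, the order of the four efforts determines the sign of what is left.

Section 2 sets out the model, and Section 3 states the results and explains the argument. Section 4 discusses strict monotonicity and other cost functions, and Section 5 offers closing remarks. The appendix contains complete proofs, which rely on none of the results cited above.

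\section{Model}

We use the model of \cite{gg}. Players 1 and 2 value a prize at $V_1\geq V_2>0$ and simultaneously choose efforts $x_1,x_2\geq 0$. At the profile $x=(x_1,x_2)$, player $i$ wins outright with probability $p_i(x)$, and there is a tie with probability $p_0(x)=1-p_1(x)-p_2(x)$. A \emph{tie-breaking rule} is the probability $q\in[0,1]$ that a tie is awarded to player 1. With effort cost $c$, the payoffs are
\[
\Pi_1^q(x)=V_1\bigl(p_1(x)+qp_0(x)\bigr)-c(x_1),\qquad
\Pi_2^q(x)=V_2\bigl(p_2(x)+(1-q)p_0(x)\bigr)-c(x_2).
\]
Throughout, \emph{equilibrium} means pure-strategy Nash equilibrium. The designer chooses $q$ to maximize total equilibrium effort.

\section{Ratio-form and difference-form contest success functions}

In both families, the outcome depends on the efforts through a single number $\theta$. We have $p_1=p(\theta)$ and $p_0=p_0(\theta)$, where the functions $p$ and $p_0$ are continuous on their domain and differentiable in its interior.
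\begin{itemize}
\item In a \emph{ratio-form} contest, $\theta=x_1/x_2$, $p_2=p(1/\theta)$, $p_0(\theta)=p_0(1/\theta)$ and $c(x_i)=x_i$.
\item In a \emph{difference-form} contest, $\theta=x_1-x_2$, $p_2=p(-\theta)$, $p_0(\theta)=p_0(-\theta)$ and $c(x_i)=x_i^2/2$.
\end{itemize}
Let $z_q=p+qp_0$ be the probability that player 1 receives the prize.

\begin{assumption}\label{a:basic}
For every $q\in[0,1]$, $z_q'>0$. In the ratio form, also $z_q(0)=0$ and $\lim_{\theta\to\infty}z_q(\theta)=1$.
\end{assumption}

Thus effort always helps, and in the ratio form a player who is alone in exerting effort wins for sure.\footnote{As usual, the outcome at $x_1>0=x_2$ is the limit as $\theta\to\infty$. The outcome at $(0,0)$ may be specified arbitrarily.} The second assumption makes each payoff concave in own effort.

\begin{assumption}\label{a:concave}
For every $q\in[0,1]$, $z_q$ is twice differentiable in the interior of its domain, with $z_q''<0$ in the ratio form and $|z_q''|\leq 1/V_1$ in the difference form.
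\end{assumption}

To treat the families together, let $g(a)=\log a$ in the ratio form and $g(a)=a$ in the difference form. The \emph{gap} of a profile of positive efforts is $d=g(x_1)-g(x_2)$, so that $\theta=e^d$ or $\theta=d$ respectively. Write $f_q(d)=z_q(\theta)$ and $\tau(d)=p_0(\theta)$. In both families, $\tau$ is even and
\begin{equation}\label{e:common}
f_q-f_r=(q-r)\tau,\qquad c'(a)=a\,g'(a).
\end{equation}
The last assumption says that closer contests are tied at least as often.

\begin{assumption}\label{a:tie}
The function $\tau$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.
\end{assumption}

Our Assumptions \ref{a:basic} and \ref{a:concave} are contained in Assumption 1 of \cite{gg} for the ratio form and in their Assumption 3 for the difference form.\footnote{In the ratio form, they also require $2z_q'+\theta z_q''>0$. This is automatic: differentiating $z_{1-q}(1/\theta)=1-z_q(\theta)$ twice gives $2z_q'(\theta)+\theta z_q''(\theta)=-\theta^{-3}z_{1-q}''(1/\theta)$.} Our Assumption \ref{a:tie} corresponds to their Assumptions 2 and 4.

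We begin with the first-order condition, which takes the same form for both players and both families.

\begin{lemma}\label{l:foc}
In a ratio-form or difference-form contest satisfying Assumption \ref{a:basic}, equilibrium efforts are positive. If $x$ is a positive profile with gap $d$ at which player $i$ is best responding under rule $q$, then
\begin{equation}\label{e:foc}
x_i/V_i=f_q'(d).
\end{equation}
In particular, every equilibrium is a positive multiple of $(V_1,V_2)$.
\end{lemma}

With concave payoffs, condition \eqref{e:foc} is also sufficient. This gives Theorems 1 and 3 of \cite{gg}.

\begin{theorem}\label{t:exist}
In a ratio-form or difference-form contest satisfying Assumptions \ref{a:basic} and \ref{a:concave}, every rule $q$ has exactly one equilibrium.
\begin{itemize}
\item In the ratio form, $x_i^*(q)=V_i\beta z_q'(\beta)$ with $\beta=V_1/V_2$.
\item In the difference form, $x_i^*(q)=V_iz_q'(\beta(q))$, with $\beta(q)$ the only root of $\theta=(V_1-V_2)z_q'(\theta)$.
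\end{itemize}
\end{theorem}

We now turn to the main result, which contains Theorems 2 and 4 of \cite{gg}. Theorem \ref{t:exist} is used only for its last sentence.

\begin{theorem}\label{t:main}
In a ratio-form or difference-form contest satisfying Assumptions \ref{a:basic} and \ref{a:tie}, let $E\subseteq[0,1]$ be the set of rules that admit an equilibrium. Each $q\in E$ has exactly one equilibrium $x^*(q)$.
\begin{itemize}
\item If $V_1>V_2$, both $x_1^*(q)$ and $x_2^*(q)$ are nonincreasing on $E$. They are strictly decreasing if $\tau'<0$ on $(0,\infty)$.
\item If $V_1=V_2$, the two efforts are equal and are constant on $E$.
\end{itemize}
If Assumption \ref{a:concave} also holds, then $E=[0,1]$, and the rule $q=0$ maximizes each player's effort and hence total effort.
\end{theorem}

The idea is as follows. Let $x$ and $y$ be different equilibria, under rules $q$ and $r$ respectively. Both are multiples of $(V_1,V_2)$, so we may suppose that both players work harder at $y$. Adding the conditions that no player gains by switching to her effort from the other equilibrium gives
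\[
(q-r)\bigl[p_0(x_1,y_2)-p_0(y_1,x_2)\bigr]\geq 0,
\]
and the first-order condition rules out equality. Now $y_1$ is the largest of the four efforts and $x_2$ is the smallest, so the bracket is nonnegative. Hence $r<q$: the higher efforts belong to the rule that is more favorable to player 2. If $V_1=V_2$, the two profiles in the bracket are mirror images and the bracket is zero, so two different equilibria cannot arise at all. Appendix A gives the details.

\section{Discussion}

We comment on when the comparison is strict, and on the role of the cost function.

\subsection{Strict monotonicity}

Goel and Goyal \cite{gg} use the word ``decreasing'' both for the probability of a tie and for effort, and their proofs take the hypothesis to mean that $p_0'<0$ to the right of the peak. Theorem \ref{t:main} gives the strict conclusion under that reading, and the weak conclusion under the weak reading. For the strict conclusion, it is not enough that $p_0$ be strictly monotone on each side of its peak.

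\begin{lemma}\label{l:example}
There is a ratio-form contest with $V_1>V_2$ that satisfies Assumptions \ref{a:basic}--\ref{a:tie}, in which $\tau$ is strictly decreasing on $[0,\infty)$ and the equilibrium does not depend on $q$.
\end{lemma}

The example perturbs the lottery contest by a small probability of a tie whose derivative vanishes at $\theta=V_1/V_2$.

\subsection{Other cost functions}

Costs cancel when the four inequalities are added, so their form matters only through Lemma \ref{l:foc}. Keep Assumptions \ref{a:basic} and \ref{a:tie}, and let $c$ be any differentiable cost function for which $h=c'/g'$ is strictly increasing on $(0,\infty)$. Condition \eqref{e:foc} becomes $h(x_i)/V_i=f_q'(d)$. Two different equilibria with positive efforts are then still strictly ordered in both coordinates, and each has $x_1\geq x_2$, with equality exactly when $V_1=V_2$. The proof of Theorem \ref{t:main} applies with $s=h(x_i)/V_i$ and $t=h(y_i)/V_i$. Its uniqueness and comparison statements therefore hold among equilibria with positive efforts. We make no claim about existence for such costs.

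\section{Conclusion}

In the contests studied by Goel and Goyal \cite{gg}, the case for awarding ties to the weaker player rests on three facts. The prize is always awarded, equilibrium efforts are proportional to values, and wider gaps do not make ties more likely. These facts are enough to rank the equilibria of any two rules without computing either. The cancellation relies on one player's gain in winning probability being the other's loss, and we do not know whether it has a useful analogue with more than two players.

\appendix

\section{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{l:foc}]
At a positive profile with gap $d$, the players receive the prize with probabilities $f_q(d)$ and $1-f_q(d)$. By \eqref{e:common}, for $i=1,2$,
\begin{equation}\label{e:marginal}
\frac{\partial\Pi_i^q}{\partial x_i}=g'(x_i)\bigl(V_if_q'(d)-x_i\bigr),
\end{equation}
which gives \eqref{e:foc}.

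It remains to exclude zero efforts. In the difference form, the marginal payoff at $x_i=0$ is $V_iz_q'(\theta)>0$. In the ratio form, a player who is alone in exerting effort gains by halving it. At $(0,0)$, some player receives the prize with probability at most $1/2$, and she gains by exerting a small positive effort.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exist}]
By symmetry, player $i$'s payoff against $x_j>0$ is
\[
V_iz_k(x_i/x_j)-x_i\qquad\text{or}\qquad V_iz_k(x_i-x_j)-x_i^2/2,
\]
with $k=q$ for player 1 and $k=1-q$ for player 2. Assumption \ref{a:concave} and $V_i\leq V_1$ make this concave in $x_i$. By Lemma \ref{l:foc} and \eqref{e:marginal}, the equilibria are therefore exactly the profiles $(V_1f_q'(d),V_2f_q'(d))$ whose gap equals $d$.

In the ratio form, this condition reads $d=\log\beta$, and $f_q'(\log\beta)=\beta z_q'(\beta)$. In the difference form, it reads $d-(V_1-V_2)z_q'(d)=0$. The left side has derivative at least $V_2/V_1>0$ on all of $\mathbb{R}$, so it has exactly one zero.
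\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $x\neq y$ be equilibria under rules $q$ and $r$ respectively, where $q=r$ is allowed. By Lemma \ref{l:foc}, $x=s(V_1,V_2)$ and $y=t(V_1,V_2)$, and we may choose the labels so that $0<s<t$. We show that
\begin{equation}\label{e:claim}
r<q\quad\text{and}\quad V_1>V_2.
\end{equation}

Let $u$ be the gap of $(y_1,x_2)$ and $w$ the gap of $(x_1,y_2)$. Then $w<u$, because $s<t$. Also, $u+w$ is the sum of the gaps of $x$ and $y$, so it is nonnegative, and it is zero if $V_1=V_2$. Thus $-u\leq w<u$. Since $\tau$ is even, Assumption \ref{a:tie} gives
\begin{equation}\label{e:order}
\tau(w)\geq\tau(u),\quad\text{with equality if }V_1=V_2.
\end{equation}

With $K=\sum_i\bigl(c(y_i)-c(x_i)\bigr)/V_i$, we have
\begin{align*}
\frac{\Pi_1^q(x)-\Pi_1^q(y_1,x_2)}{V_1}+\frac{\Pi_2^q(x)-\Pi_2^q(x_1,y_2)}{V_2}&=f_q(w)-f_q(u)+K,\\[4pt]
\frac{\Pi_1^r(y)-\Pi_1^r(x_1,y_2)}{V_1}+\frac{\Pi_2^r(y)-\Pi_2^r(y_1,x_2)}{V_2}&=f_r(u)-f_r(w)-K.
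\end{align*}
The four fractions are nonnegative because $x$ and $y$ are equilibria. Adding the two lines and using \eqref{e:common} gives
\begin{equation}\label{e:sum}
(q-r)\bigl(\tau(w)-\tau(u)\bigr)\geq 0.
\end{equation}

Suppose that \eqref{e:sum} is an equality. Then all four fractions vanish, so all four deviations are best responses. By \eqref{e:foc}, $f_q'(u)=f_q'(w)=t$ and $f_r'(u)=f_r'(w)=s$. Subtracting,
\[
(q-r)\tau'(u)=(q-r)\tau'(w)=t-s\neq 0.
\]
So $q\neq r$, and $\tau$ has the same nonzero slope at $w$ and at $u$. These points therefore lie on the same side of the peak, and $\tau$ is monotone and not constant between them. Hence $\tau(w)\neq\tau(u)$, which contradicts equality. So \eqref{e:sum} is strict, and with \eqref{e:order} this proves \eqref{e:claim}.

The theorem can now be read off. By \eqref{e:claim}, different equilibria require different rules, which is uniqueness. They also require $V_1>V_2$, so for equal values all rules in $E$ share one equilibrium, which is symmetric by Lemma \ref{l:foc}. The larger efforts always belong to the smaller rule, which is monotonicity. If $V_1>V_2$ and two different rules share an equilibrium, its gap $d$ is positive, and \eqref{e:foc} and \eqref{e:common} give $\tau'(d)=0$. So monotonicity is strict when $\tau'<0$ on $(0,\infty)$. Finally, under Assumption \ref{a:concave}, Theorem \ref{t:exist} gives $E=[0,1]$.
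\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{l:example}]
Let $\omega=(\theta-1)/(\theta+1)$, which changes sign when $\theta$ is replaced by $1/\theta$. Set
\[
\varphi(\omega)=\Bigl(\frac34\Bigr)^3-\Bigl(\omega^2-\frac14\Bigr)^3,\qquad
p_0=\frac{\varphi(\omega)}{100},\qquad p=\frac{1+\omega-p_0}{2}.
\]
The function $\varphi$ is even, strictly decreasing on $[0,1]$ and zero at $\pm1$. So $p(\theta)+p(1/\theta)+p_0(\theta)=1$, and $\tau$ is nonnegative, even and strictly decreasing on $[0,\infty)$.

We have $z_q(\theta)=G(\omega)$, where $G(\omega)=(1+\omega)/2+(q-\frac12)\varphi(\omega)/100$. On $[-1,1]$, $|\varphi'|<4$ and $|\varphi''|<22$, so $G'>0.48$ and $|G''|<0.11$. Hence each $z_q$, including $p=z_0$, rises from $G(-1)=0$ to $G(1)=1$ with positive derivative, and
\[
z_q''(\theta)=\frac{4}{(1+\theta)^3}\left(\frac{G''(\omega)}{1+\theta}-G'(\omega)\right)<0.
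\]
Thus Assumptions \ref{a:basic}--\ref{a:tie} hold. Take $V_1=3V_2$. At $\theta=3$ we have $\omega=1/2$ and $\varphi'(1/2)=0$, so Theorem \ref{t:exist} gives $x_i^*(q)=3V_i/16$ for every $q$.
\end{proof}

\end{document}
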